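# On Adding One Function to a Semantically Generalizable Class

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A system for programming by examples is built for some class of functions, and later one may wish to enlarge that class. The smallest enlargement is by a single function whose program is known. If the function is total there is no difficulty, since the system can run the program on the examples and return it when it fits. If the function is partial, this test may never end.

Haraguchi [1] showed that semantic generalization, in which a machine may keep changing its correct programs, overcomes a difficulty of this kind. Let $\phi_i$ be a partial recursive predicate with no total recursive extension. The class $DU(i)$ of its finite modifications is semantically generalizable, although no feasible machine generalizes it syntactically. His example of a class beyond semantic generalization is the class $RP$ of all recursive predicates. We show that the failure begins much earlier. Each of these predicates $\phi_i$, added alone to a trivial class, puts that class beyond semantic generalization.

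The closest earlier results are the non-union theorems of Bārzdiņš [2] and Blum and Blum [3], which unite two infinite classes of total functions. Jain, Kötzing and Stephan [4] study the classes of total functions that can be joined to every class identifiable in the limit; there, every finite class of recursive functions can be joined. Gold [5] showed that one added language can destroy identification from positive data, but his obstacle is a lack of information, which no oracle removes. Our obstacle is purely computational. We know of no earlier treatment of it.

Section 2 gives the definitions. In Section 3 we prove that a partial recursive function with finite range can be added to every semantically generalizable class if and only if it has a total recursive extension. We also determine which oracles repair the failure, and show that the criterion is false for functions of arbitrarily slow unbounded growth. As in [1], the functions in a class may have arbitrary domains. In Section 4 we admit only classes of partial recursive functions, and prove that the property of being an addable predicate then becomes $\Sigma_5$-complete. In Section 5 we give a one-function enlargement that is as hard, relative to every oracle, as the class of all partial recursive functions.

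## 2. Semantic generalizations and addable functions

**Notation.** A partial function is identified with its graph. $D$ is the set of finite functions, and $D(f)$ is the set of finite subsets of $f$. A predicate is a partial function with values in $\{0,1\}$, and $RP$ is the class of total recursive predicates. A pair $(x,y)$ *contradicts* $f$ if $f(x)$ is defined and differs from $y$. A set of pairs contradicts $f$ if one of its members does. $K$ is the halting problem.

A *machine* is a partial recursive map from $D$ to programs. An *$X$-machine* may use the oracle $X$, but the programs it returns may not. If $M(d)$ is undefined, we take $\phi_{M(d)}$ to be empty.

**Definition 1.** (Semantic generalization [1]) $M$ *generalizes* a partial function $f$ if there is a $c\in D(f)$ such that $\phi_{M(d)}\supseteq f$ whenever $c\subseteq d\in D(f)$. We call $c$ a *lock* for $f$. A class $C$ is *generalizable in $X$* if some $X$-machine is defined on $D(f)$ and generalizes $f$, for every $f\in C$. We omit $X$ when it is recursive.

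We use the degeneration union of [1]. The program $du(i,d)$ answers from the table $d$ on $\mathrm{dom}(d)$ and runs $\phi_i$ elsewhere. A machine of the form $d\mapsto du(M(d),d)$ generalizes every function that $M$ does. It also generalizes every finite $f$ on which $M$ is defined, with lock $f$.

**Definition 2.** (Addability) A partial recursive function $\psi$ is *addable in $X$* if $C\cup\{\psi\}$ is generalizable in $X$ whenever $C$ is.

**Definition 3.** (Almost constant functions) $AC$ is the class of partial functions that are constant outside a finite set. $AC_{re}$ and $AC_{rec}$ are its subclasses of functions with r.e. and with recursive domains.

**Proposition 1.** $AC$ is generalizable.

**Proof.** Given $d$, take its most frequent value as a default and store the other pairs in a table. Suppose $f\in AC$ is infinite and has $k$ exceptional pairs. These pairs together with $k+1$ others form a lock. A finite $f$ is its own lock. ∎

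This machine is feasible in the sense of [1], and it even converges syntactically.

## 3. The class of functions that are constant almost everywhere

Can the machine of Proposition 1 be taught one more function $\psi$? The next lemma shows that a machine which does not contradict $\psi$ too often must either fail badly on $AC$ or supply a decision procedure. The argument is akin to Baur's use of chain conditions to obtain decidability in r.e. algebras [6].

**Lemma 1.** Let $\psi$ be partial recursive, $b\in N$, and $M$ an $X$-machine. Suppose there are $c\in D(\psi)$ and $a\in N$ such that $\phi_{M(d)}$ contradicts $\psi$ at no more than $a$ arguments whenever $c\subseteq d\in D(\psi)$. Then at least one of the following holds.

(1) There are an r.e. set $W$ and an $X$-recursive set $U$ such that $\psi^{-1}(b)\subseteq U\subseteq W$ and $\psi$ takes no value other than $b$ on $W$.

(2) There is a function $f\supseteq c$, with domain recursive in $X'$ and with the value $b$ wherever it is defined outside $\mathrm{dom}(c)$, such that for *every* $d$ with $c\subseteq d\in D(f)$ the function $\phi_{M(d)}$ is undefined or wrong at infinitely many arguments of $f$.

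**Proof.** Put
$$P=\psi^{-1}(b)\setminus \mathrm{dom}(c),\qquad Q=\mathrm{dom}(\psi)\setminus\psi^{-1}(b).$$
Both sets are r.e. For a finite set $s$ disjoint from $\mathrm{dom}(c)$, put
$$W_s=\{x:\ \phi_{M(c\,\cup\, (s\times\{b\}))}(x)=b\}.$$
Each $W_s$ is r.e., and the relation $x\in W_s$ is r.e. in $X$.

Call a set $E$ disjoint from $\mathrm{dom}(c)$ *safe* if $|W_s\cap Q|\le a$ for every finite $s\subseteq E$. By hypothesis $P$ is safe. For a finite $T$ such that $P\cup T$ is safe, put
$$R_T=\{z\notin\mathrm{dom}(c):\ P\cup T\cup\{z\}\text{ is not safe}\}.$$
Membership in $R_T$ is witnessed by a finite set $s$ and $a+1$ elements of $W_s\cap Q$, so $R_T$ is r.e. in $X$. It is disjoint from $P$ and from $\mathrm{dom}(c)$, hence from $\psi^{-1}(b)$.

*Case 1. For some such $T$ and some finite $s\subseteq P\cup T$, the complement $F$ of $R_T\cup W_s$ is finite.*

Since $P\cup T$ is safe, the set $H=(W_s\cup F)\cap Q$ is finite. Put
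$$W=(W_s\cup F)\setminus H,\qquad R=R_T\cup H.$$
Then $W$ is r.e. and disjoint from $Q$. The set $R$ is r.e. in $X$ and disjoint from $\psi^{-1}(b)$. Moreover $W\cup R=N$. Enumerate $W$ and $R$ together, and let $U$ consist of the numbers that appear first in $W$. Then $U$ is recursive in $X$, and (1) holds.

*Case 2. All these complements are infinite.*

Let $s_0,s_1,\dots$ be a recursive list in which every finite set occurs infinitely often. Start with $T_0=\emptyset$. If $s_n\not\subseteq P\cup T_n$, put $T_{n+1}=T_n$. Otherwise let $z_n$ be the least number greater than $n$ outside $R_{T_n}\cup W_{s_n}\cup\mathrm{dom}(c)$, and put $T_{n+1}=T_n\cup\{z_n\}$. Since $z_n\notin R_{T_n}$, the set $P\cup T_{n+1}$ is again safe, so the construction continues.

Put $E=P\cup\bigcup_nT_n$ and $f=c\cup(E\times\{b\})$. The construction is recursive in $X'$ and $z_n>n$, so $E$ is recursive in $X'$.

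Any $d$ with $c\subseteq d\in D(f)$ has the form $c\cup(s\times\{b\})$ for a finite $s\subseteq E$. For infinitely many $n$ we have $s=s_n\subseteq P\cup T_n$, and each such $n$ gives an element $z_n>n$ of $E\setminus W_s$. Thus (2) holds. ∎

**Theorem 1.** Let $\psi$ be a partial recursive predicate with no total recursive extension. Let $M$ be a machine that generalizes $\psi$ with lock $c$, or that merely satisfies the hypothesis of Lemma 1 with this $c$ and some $a$. Then there is a predicate $f\supseteq c$, zero wherever it is defined outside $\mathrm{dom}(c)$ and with domain recursive in $K$, such that every program $M(d)$ with $c\subseteq d\in D(f)$ fails at infinitely many arguments of $f$.

In particular, $AC\cup\{\psi\}$ is not generalizable, even if a fixed finite number of errors is allowed in each program.

**Proof.** Apply Lemma 1 with $b=0$ and $X=\emptyset$. Under (1), the function that is $0$ on $U$ and $1$ elsewhere would be a total recursive extension of $\psi$. Hence (2) holds. ∎

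The bound on the errors cannot be dropped. Consider Harrington's machine (see [7]). Its program for $d$, on input $x$, looks for the least $j\le x$ such that $\phi_j$ reproduces $d$ within $x$ steps, and then runs $\phi_j(x)$. On any $f$ with a partial recursive extension, once $d$ excludes all indices below the least index of such an extension, this program makes only finitely many errors.

Theorem 1 has a converse, and both directions relativize in the following form.

**Theorem 2.** For a partial recursive function $\psi$ with finite range and any oracle $X$, the following are equivalent.

(a) $\psi$ is addable in $X$.

(b) $AC\cup\{\psi\}$ is generalizable in $X$.

(c) There are a partial recursive $\theta\supseteq\psi$ and an $X$-recursive set $U$ with $\mathrm{dom}(\psi)\subseteq U\subseteq\mathrm{dom}(\theta)$.

In particular, $\psi$ is addable if and only if it has a total recursive extension.

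**Proof.** Proposition 1 shows that (a) implies (b).

Assume (b). Apply Lemma 1 to each value $b$ of $\psi$, with $c$ a lock for $\psi$ and $a=0$. Alternative (2) is impossible: its function $f$ lies in $AC$, and we may take $d$ to be the union of $c$ and a lock for $f$. So (1) gives sets $U_b\subseteq W_b$ for each of the finitely many values $b$.

Let $\theta(x)$ be the first $b$ for which $x$ is found in $W_b$, and let $U=\bigcup_bU_b$. If $\psi(x)=b$, then $x$ lies in $U_b\subseteq W_b$ and in no other $W_{b'}$. This proves (c).

Assume (c), and let the $X$-machine $M$ generalize $C$. The restriction $G$ of $\theta$ to $U$ has an $X$-recursive graph. On $d$, return a fixed index of $\theta$ if $d\subseteq G$, and return $M(d)$ otherwise. This generalizes every subset of $G$, including $\psi$. For any other $f\in C$, enlarge a lock for $f$ by a pair of $f\setminus G$. This proves (a).

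When $X$ is recursive, $G$ extended by $0$ outside $U$ is total recursive. Conversely, a total recursive extension satisfies (c) with $U=N$. ∎

One added function can therefore demand any r.e. amount of information. The predicate below is a version of Shoenfield's inseparable pair [8].

**Corollary 1.** For every r.e. set $B$ there is a partial recursive predicate $\psi$ such that $AC\cup\{\psi\}$ is generalizable in $X$ if and only if $B\le_TX$. The class of all functions that have a partial recursive extension is generalizable in $X$ if and only if $K\le_TX$.

**Proof.** If $n$ enters $B$ at stage $t$, let $\psi(\langle n,e\rangle)$ be $1$ when $\phi_e(\langle n,e\rangle)$ converges to $0$ within $t$ steps, and $0$ otherwise. If $n\notin B$, leave it undefined. When $B\le_TX$, condition (c) holds with $\theta=\psi$ and $U=\mathrm{dom}(\psi)$.

Conversely, let (c) hold with $\theta=\phi_e$. If $\langle n,e\rangle\notin U$, then $n\notin B$. Otherwise $\phi_e(\langle n,e\rangle)$ converges, say in $t$ steps. If $n$ entered $B$ at stage $t$ or later, $\phi_e$ would contradict $\psi$. So $n\in B$ if and only if $n$ enters $B$ before stage $t$. Hence $B\le_TX$.

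For the second statement, necessity follows by taking $B=K$. For sufficiency, use $K$ to return the least $j$ with $d\subseteq\phi_j$. ∎

Is the finite range needed in Theorem 2? It is, and no unbounded recursive bound can take its place.

**Theorem 3.** Let $h$ be recursive, nondecreasing and unbounded. There is an addable partial recursive function $\psi$ that satisfies $\psi(x)\le h(x)$ on its domain and has no total recursive extension.

**Proof.** Choose a recursive sequence $x_0<x_1<\cdots$ with $h(x_e)>e$. If $\phi_e(x_e)$ converges in exactly $t$ steps, let $\psi(x_e)$ be the least number different from all those values $\phi_j(x_e)$, $j\le e$, that are obtained within $t$ steps. Elsewhere $\psi$ is undefined. Then $\psi(x_e)\le e+1\le h(x_e)$, and every total $\phi_e$ contradicts $\psi$.

Call a pair $(x,y)$ *excluded* if one of the following holds.

- $x$ is not among the $x_e$.
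- $(x,y)$ contradicts $\psi$.
- $x=x_e$, and for some $j\le e$ and some $t$, $\phi_j(x)$ converges to $y$ in $t$ steps while $\phi_e(x)$ does not converge in fewer than $t$ steps.

The excluded pairs form an r.e. set disjoint from $\psi$.

Suppose $f\subseteq\phi_j$ contains no excluded pair, and let $x_e\in\mathrm{dom}(f)$ with $e\ge j$. By the third clause $\phi_e(x_e)$ converges, so $\psi(x_e)$ is defined. By the second clause $\psi(x_e)=f(x_e)$. With the first clause, this shows that $f\setminus\psi$ is finite.

Now let $M$ generalize $C$, and let $\psi=\phi_i$. On $d$, return $du(M(d),d)$ if a pair of $d$ is found to be excluded within $|d|$ steps. Otherwise return $du(i,d)$. This generalizes $\psi$ and the finite members of $C$.

Let $f\in C$ be infinite. If $f$ contains an excluded pair, any sufficiently large lock for $M$ containing that pair is a lock for the new machine. If it does not, then $f\setminus\psi$ is finite, because $f$ has a partial recursive extension, and $f\setminus\psi$ is a lock. ∎

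## 4. Classes of partial recursive functions

The domain of the function $f$ in Theorem 1 is recursive in $K$. One may ask whether it can always be made r.e. To answer this, we weaken Definition 2.

**Definition 4.** (Weak addability) A partial recursive predicate $\psi$ is *weakly addable* if $C\cup\{\psi\}$ is generalizable for every generalizable class $C$ of partial recursive functions.

**Definition 5.** (Guard) A *guard* for $\psi$ is a uniformly r.e. family of sets of pairs $\Gamma(d)$, indexed by the finite predicates $d$, with the following properties.

(G1) If $d\subseteq\psi$, then $\Gamma(d)$ does not contradict $\psi$.

(G2) Every partial recursive predicate $f$ has a $c\in D(f)$ such that $f\subseteq\Gamma(d)$ whenever $c\subseteq d\in D(f)$.

The sets $\Gamma(d)$ need not be single-valued.

**Lemma 2.** For a partial recursive predicate $\psi$, the following are equivalent.

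(a) $\psi$ is weakly addable.

(b) $AC_{re}\cup\{\psi\}$ is generalizable.

(c) $\psi$ has a guard.

**Proof.** Proposition 1 shows that (a) implies (b).

Let $M$ witness (b), and let $c$ be a lock for $\psi$. For a predicate $f$ and $b\in\{0,1\}$, write
$$f_b=c\cup\{(x,b)\in f:\ x\notin\mathrm{dom}(c)\}.$$
Put
$$\Gamma(d)=d\cup\{(x,b):\ b\in\{0,1\},\ \phi_{M(d_b)}(x)=b\}.$$
If $d\subseteq\psi$, then $c\subseteq d_b\subseteq\psi$, which gives (G1).

If $f$ is a partial recursive predicate, then $f_0,f_1\in AC_{re}$. Choose a finite part of $f$ that contains the restriction of $f$ to $\mathrm{dom}(c)$, together with the pairs outside $c$ of locks for $f_0$ and $f_1$. This part witnesses (G2).

Finally, let $\Gamma$ be a guard and let $M$ generalize a class $C$ of partial recursive functions. Define a new machine as follows. If $d$ is not a predicate, or is found within $|d|$ steps to contradict $\psi$, return $du(M(d),d)$. Otherwise return $du(e,d)$, where the program $e$, on input $x$, runs two searches in parallel and outputs the first answer.

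- Compute $\psi(x)$.
- Compute $M(d)$ and $y=\phi_{M(d)}(x)$, and answer $y$ if $(x,y)$ appears in $\Gamma(d)$.

For $d\subseteq\psi$ and $x\in\mathrm{dom}(\psi)$, the first search ends, and by (G1) the second cannot give a wrong answer. So $\psi$ is generalized. So are the finite members of $C$.

Let $f\in C$ be infinite. If $f$ is not a predicate or contradicts $\psi$, the new machine returns $du(M(d),d)$ for all $d\in D(f)$ above some finite set. Otherwise, let $d\in D(f)$ contain both a lock for $M$ and a witness for (G2). On $\mathrm{dom}(f)$ the second search ends with the right answer, and the first cannot give a wrong one. ∎

By Theorem 2, addability of a predicate is a $\Sigma_3$ property of its index. Weak addability lies two levels higher. The next theorem may be compared with Beros's result [9] that behaviourally correct learnability of uniformly r.e. families of languages is $\Sigma_5$-complete. Here the family is fixed except for one member.

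**Theorem 4.** The set $\{i:\ \phi_i\text{ is a weakly addable predicate}\}$ is $\Sigma_5$-complete.

**Proof.** Let $\Gamma_0,\Gamma_1,\dots$ list all uniformly r.e. families indexed by the finite predicates. Condition (G1) is $\Pi_1$ and (G2) is $\Pi_4$, so the set is $\Sigma_5$ by Lemma 2.

Let $S$ be $\Sigma_5$, say $n\in S\iff\exists i\,\forall j\,R(n,i,j)$ with $R$ in $\Sigma_3$. The relation $\exists i'\le i\ \forall j'\le j\ R(n,i',j')$ is again $\Sigma_3$. Since cofiniteness is $\Sigma_3$-complete [10], we obtain r.e. sets $V_{i,j}$, uniformly in $n,i,j$, such that:

- if $n\in S$, there is an $i_0$ such that $V_{i,j}$ is cofinite for all $i\ge i_0$ and all $j$;
- if $n\notin S$, then for every $i$ some $V_{i,j}$ is coinfinite.

We construct a predicate $\psi$, uniformly in $n$, that has a guard if and only if $n\in S$. Regard each argument as a triple $(i,j,z)$. We say that it has *level* $i$ and lies in *column* $(i,j)$.

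*Construction.* Stage $t$ has two steps. All enumerations are run for $t$ steps, and all searches are bounded by $t$.

Step 1. Consider each $k\le t$ that has not yet reserved an argument. If $\phi_k$ has converged at some $x$ of level greater than $k$ at which $\psi$ is still undefined, let $k$ *reserve* one such $x$.

Step 2. For each level $i\le t$ that has not yet acted, look for a column $(i,j)$, a finite function $d$ with all values $0$ and all arguments in that column, and an argument $x=(i,j,z)\notin\mathrm{dom}(d)$, such that:

- no element of $\mathrm{dom}(d)\cup\{x\}$ is reserved;
- $z$ has not appeared in $V_{i,j}$;
- $(x,0)$ has appeared in $\Gamma_i(d)$.

If these are found, level $i$ *acts* by putting $d\cup\{(x,1)\}$ into $\psi$.

Reserved arguments never enter $\mathrm{dom}(\psi)$, and at most $i$ arguments of level $i$ are ever reserved. On each level, $\psi$ is finite, is confined to one column, and takes the value $1$ at most once.

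*Case 1. $n\notin S$.* Suppose that $\Gamma_i$ is a guard for $\psi$. Level $i$ never acts, since its action would violate (G1).

Choose $j$ with $V_{i,j}$ coinfinite. Let $f$ be $0$ on the arguments of column $(i,j)$ that are never reserved, and undefined elsewhere. Only finitely many arguments of the column are omitted, so $f$ is partial recursive. By (G2), $f\subseteq\Gamma_i(d)$ for some $d\in D(f)$. There is an $x=(i,j,z)$ in $\mathrm{dom}(f)\setminus\mathrm{dom}(d)$ with $z\notin V_{i,j}$. Hence level $i$ eventually acts, a contradiction.

*Case 2. $n\in S$.* Put
$$Y=\{(i,j,z):\ z\in V_{i,j}\}\setminus\psi^{-1}(1).$$
This set is r.e., because $(i,j,z)$ cannot receive the value $1$ after $z$ has appeared in $V_{i,j}$. It contains almost all of each column of level at least $i_0$.

Call a finite predicate $d$ *refuted* if one of the following holds.

1. $d$ contradicts $\psi$.
2. $d$ has a reserved argument.
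3. $d$ has arguments in two different columns of one level.
4. $d$ takes the value $1$ twice on one level.
5. $d$ has an argument of level less than $i_0$ outside $\mathrm{dom}(\psi)$.

This property is r.e., since $\psi$ is finite below level $i_0$. It is inherited by supersets, and no subset of $\psi$ has it. Let $\Gamma(d)$ contain $d\cup\psi\cup(Y\times\{0\})$, and in addition all pairs if $d$ is refuted. Then (G1) holds.

For (G2), let $f=\phi_k$ be a predicate. If some $c\in D(f)$ is refuted, that $c$ is a witness. Suppose none is.

By clause 2, $k$ never reserves an argument, so every argument of $f$ of level greater than $k$ lies in $\mathrm{dom}(\psi)$. By clause 5, the same is true below level $i_0$. At all these arguments $f$ agrees with $\psi$, by clause 1. On each of the finitely many remaining levels, $f$ is confined to one column and takes the value $1$ at most once. Therefore
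$$f\setminus(\psi\cup(Y\times\{0\}))$$
is finite, and this set witnesses (G2). ∎

An addable predicate is weakly addable. By Theorem 4 the converse is false, since a $\Sigma_5$-complete set is not $\Sigma_3$. Thus some predicate with no total recursive extension is weakly addable, and the domain of $f$ in Theorem 1 cannot always be made r.e.

## 5. Comparison with the class of all recursive predicates

Haraguchi [1, Theorem 3] proved that $RP$ is not generalizable. Oracles give a finer measure of this failure. Adleman and Blum [11] showed that identification in the limit of all recursive functions needs exactly a high oracle. For semantic convergence, Fortnow et al. [12] found a low oracle that suffices. Does this advantage remain when $AC$ is present?

We use Martin's theorem [10] that $X$ is high if and only if it computes a function dominating every total recursive function.

**Theorem 5.** The following are equivalent.

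(a) The class of all restrictions of total recursive functions is generalizable in $X$.

(b) $RP\cup AC$ is generalizable in $X$.

(c) $X$ is high.

**Proof.** Clearly (a) implies (b).

For (c) implies (a) we follow [11]. Let $p\le_TX$ be dominating. On $d$, find the least $\langle j,k\rangle$ such that, for all $(x,y)\in d$, $\phi_j(x)$ converges to $y$ within $p(x)+k$ steps. Return $j$. If $f$ has a total recursive extension, there is a least $\langle j,k\rangle$ that meets this condition for all pairs of $f$. Finitely many pairs of $f$ exclude the smaller candidates, and they form a lock.

Now let $M$ witness (b). Fix an infinite recursive binary tree $T$ none of whose infinite paths is the characteristic function of an r.e. set. A tree all of whose paths are Martin-Löf random will do [13].

Let $c$ be a finite predicate with no argument of the form $\langle n,z\rangle$. For a set $s$, write
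$$c[n,s]=c\cup\{(\langle n,z\rangle,0):z\in s\}.$$
Say that a binary string $\sigma$ is *caught* for $(c,n)$ if there are $s\subseteq\sigma^{-1}(1)$ and $z\in\sigma^{-1}(0)$ with
$$\phi_{M(c[n,s])}(\langle n,z\rangle)=0.$$
This property is r.e. in $X$ and is inherited by extensions of $\sigma$.

Let $E$ be a set whose characteristic function is a path of $T$. Since $c[n,E]\in AC$, there is a finite $s\subseteq E$ such that the r.e. set $\{z:\phi_{M(c[n,s])}(\langle n,z\rangle)=0\}$ contains $E$. The inclusion is proper, because $E$ is not r.e. So some initial segment of the path is caught.

By König's lemma, all strings of some length in $T$ are caught, and $X$ can find such a length $t(c,n)$. Let $p(n)$ be the maximum of $t(c,n)$ over those $c$ of code at most $n$ for which it is defined, or $0$ if there are none.

Suppose a total recursive $q$ satisfies $q(n)\ge p(n)$ infinitely often. Let $\sigma_n$ be the first string of length $q(n)$ in $T$. Define $g(\langle n,z\rangle)$ to be $0$ if $z<q(n)$ and $\sigma_n(z)=1$, and to be $1$ otherwise. Then $g\in RP$, so it has a lock $c$.

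For a large $n$ with $q(n)\ge p(n)$, the string $\sigma_n$ is caught for $(c,n)$, by some $s$ and $z$. Then $c\subseteq c[n,s]\subseteq g$, but the program $M(c[n,s])$ gives $0$ at $\langle n,z\rangle$, where $g$ is $1$. This is a contradiction. Hence $p$ is dominating and $X$ is high. ∎

Finally, we return to a single added function and allow only recursive domains in the class that receives it. Let $u$ be the universal predicate: $u(\langle j,x\rangle)=\phi_j(x)$ if this value is $0$ or $1$, and $u(\langle j,x\rangle)$ is undefined otherwise. The proof below uses the amalgamation of programs familiar from Case and Smith [7].

**Theorem 6.** For every oracle $X$, the class $AC_{rec}\cup\{u\}$ is generalizable in $X$ if and only if the class of all partial recursive functions is generalizable in $X$.

**Proof.** One direction is immediate. For the other, let $M$ generalize $AC_{rec}\cup\{u\}$, and let $c$ be a lock for $u$. The machine $M$ is total, since $AC_{rec}\supseteq D$.

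Call an index $r$ *fresh* if $c$ has no argument of the form $\langle r,z\rangle$. For a fresh $r$, let $A(r,l)$ be the set of those $z$ at which
$$\phi_{M(c\,\cup\,\{(\langle r,w\rangle,0)\,:\,w<l\})}(\langle r,z\rangle)=0.$$
An r.e. index for $A(r,l)$ can be computed from $X$. These sets have two properties.

(i) If $\phi_r(w)=0$ for all $w<l$, then no $z\in A(r,l)$ has $\phi_r(z)=1$. Indeed, the examples then contain $c$ and lie in $u$.

(ii) $A(r,l)=N$ for all large $l$. Indeed, $c\cup\{(\langle r,w\rangle,0):w\in N\}$ belongs to $AC_{rec}$.

Enumerate the graph of each $\phi_j$ without repetition as $p^j_0,p^j_1,\dots$; the list may be finite. By padding, we can compute a fresh index $r(i,j)$ such that
$$\phi_{r(i,j)}(z)=\begin{cases}0&\text{if }p^j_z\text{ exists and belongs to }\phi_i,\\ 1&\text{if }p^j_z\text{ exists and contradicts }\phi_i,\\ \text{undefined}&\text{otherwise.}\end{cases}$$

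Given $d$, put $n=|d|$. Call $j\le n$ a *candidate* if the part of $\phi_j$ enumerated in $n$ steps does not contradict $d$. Let $l_j$ be the largest $l$ such that $p^j_0,\dots,p^j_{l-1}$ are enumerated in $n$ steps and belong to $d$.

The new machine returns $du(e,d)$, where $e$ is the following program. On input $x$, search for a candidate $j$ and a pair $p^j_z=(x,y)$ such that
$$z\in A(r(i,j),l_j)\quad\text{for all }i<j,$$
and output $y$. The finitely many r.e. indices needed here are computed by the machine and written into $e$, so $e$ uses no oracle.

Finite functions are generalized. Let $f=\phi_k$ be infinite. For all $d\in D(f)$ above a suitable finite set, the following hold:

- $k$ is a candidate;
- no $j<k$ for which $\phi_j$ contradicts $f$ is a candidate;
- $A(r(i,k),l_k)=N$ for all $i<k$, by (ii).

For such a $d$ and $x\in\mathrm{dom}(f)$ the search ends, since $j=k$ qualifies. If it ends with $j\le k$, the answer is right because $\phi_j$ does not contradict $f$. Suppose it ends with $j>k$. The first $l_j$ pairs of $\phi_j$ lie in $d\subseteq\phi_k$, and $z\in A(r(k,j),l_j)$. By (i), $p^j_z$ does not contradict $\phi_k$, so the answer is again right. ∎

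**Corollary 2.** If $X$ is r.e., then $AC_{rec}\cup\{u\}$ is generalizable in $X$ if and only if $K\le_TX$.

**Proof.** Sufficiency follows from Corollary 1. For necessity, keep the notation of the last proof. Given $n$, compute a fresh index $r$ of the function that waits for $v=\phi_n(n)$ and is then $0$ below $v$ and $1$ at $v$. By (ii), $X$ can find $l$ and $z\ge l$ with $z\in A(r,l)$. By (i), $z\ne\phi_n(n)$.

So $X$ computes a diagonally nonrecursive function. By Arslanov's criterion [13], an r.e. set that does so computes $K$. ∎

There are incomplete high r.e. sets [10]. By Theorem 5, $RP$ is generalizable in each of them, while $AC_{rec}\cup\{u\}$ is not. Together with Theorem 6, this shows that the one-function enlargement is strictly harder than $RP$.

## 6. Conclusion

A partial recursive predicate with no total recursive extension is used in [1] to show the advantage of semantic over syntactic generalization. We have shown that exactly these predicates fail to be addable, and that the almost constant functions always witness the failure. The criterion extends to every finite range, but not to any unbounded recursive bound on the values. If only classes of partial recursive functions are admitted, no criterion simpler than $\Sigma_5$ exists, even for predicates.

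We have not characterized the addable functions with infinite range. Condition (c) of Theorem 2, with $X$ recursive, is sufficient for them, but Theorem 3 shows that it is not necessary.
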